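\documentclass[10pt,reqno]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{geometry}
\usepackage[colorlinks=true,urlcolor=blue,citecolor=blue,breaklinks]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\noindent{\Large\textbf{A sharp form of Feige's inequality at every threshold}}

\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent Abstract: This note extends Feige's inequality to thresholds on either side of the mean. For a sum $S$ of $n$ independent non-negative random variables, we find the best lower bound on $\PP(S<t)$ in terms of a Cram\'er rate in which the largest tilted mean receives an extra weight $\delta>0$. Feige's inequality is the case of rate zero. One consequence is a converse to Chernoff's bound: if all the means are at most one and the Chernoff bound on $\PP(S\le x)$ equals $\lambda e^{1-\lambda}$ with $\lambda\ge1$, then $\PP(S<x+1)\ge e^{-\lambda}$. This is sharp as $n\to\infty$.

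\section{Introduction}

The subject of this note is the inequality conjectured in \cite{fei},
\begin{equation}\label{feige}
\PP(S<\EE S+\delta)\ \ge\ \min\Big\{\frac{\delta}{1+\delta},\frac1e\Big\},\qquad \delta>0,
\end{equation}
where $S=X_1+\dots+X_n$ has independent non-negative summands with means at most one.

For $\delta=1$, smaller constants were obtained in \cite{fei,he,gar,guo}. Egozcue and Fuentes Garc\'{\i}a \cite{ego} reached $1/e$ for identically distributed variables supported on zero and one other point. Their minimum is $(n/(n+1))^n$, attained when a single non-zero value meets the threshold. The case $\delta=1$ was then settled in \cite{fu,nie}, building on \cite{vla}, and \cite{fu} gives the exact bound for each $n$ and each $\delta\ge1$. Ling \cite{lin} proved the conjecture of Samuels \cite{sam}, which implies (\ref{feige}) for all $\delta$ by \cite{pau} (see also \cite{han,mil}). The exact bound for identically distributed summands with a given mean is in \cite{chi}.

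These results concern thresholds above the mean. Below the mean, first moments give no lower bound, and the natural quantity to compare with is Chernoff's upper bound
\[
\PP(S\le x)\ \le\ C(x)=\inf_{s\ge0}e^{sx}\,\EE e^{-sS}.
\]
Converses to it are known for a fixed law as $n\to\infty$ \cite{bah}, for binomial laws \cite{alf,zub}, for bounded summands \cite{fan}, and under tail conditions up to constants in the exponent \cite{zha} (see also \cite{the}). For non-negative summands the closest work is that of Jain and Pruitt \cite{jai} on non-decreasing random walks and subordinators, whose general lower estimates lose a factor $1+\varepsilon$ in the exponent.

We show that (\ref{feige}) belongs to a family of sharp inequalities, one for each threshold. In particular, Feige's unit of slack makes Chernoff's bound correct up to a logarithmic factor, uniformly over all $n$ and all non-negative laws with means at most one (Proposition \ref{p2}).

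We need some notation. Let $X_1,\dots,X_n$ be independent and non-negative, with no moment assumption, and let $\theta_+=\sup\{\theta:\EE e^{\theta S}<\infty\}\in[0,\infty]$. For $\theta<\theta_+$, the tilted law $\PP_\theta$ has density $e^{\theta S}/\EE e^{\theta S}$. Under it the $X_i$ are still independent and have moments of all orders. Given $\delta>0$ and $t>0$, put
\[
g(\theta)=\EE_\theta S+\delta\max_i\EE_\theta X_i,\qquad
J=\sup_{\theta<\theta_+}\int_0^\theta\big(t-g(s)\big)\,ds\ \in[0,\infty].
\]
The integrals converge because $\EE_\theta S$ is the derivative of $\log\EE e^{\theta S}$. With $\delta=0$, the number $J$ would be the usual Cram\'er rate of $S$ at $t$. The function $g$ is continuous and non-decreasing, and as $\theta\uparrow0$ it tends to
\[
t_0=\EE S+\delta\max_i\EE X_i\ \in[0,\infty].
\]
Write $\kl(a,p)=a\log\frac ap+(1-a)\log\frac{1-a}{1-p}$. For $k\ge1$, define $p_k\in[0,1]$ by
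\[
(k+\delta)\,\kl\Big(\frac1{k+\delta},\,p_k\Big)=J,
\]
choosing the root $p_k\ge1/(k+\delta)$ if $t\le t_0$, and the root $p_k\le1/(k+\delta)$ if $t>t_0$. When $J=\infty$ these roots are $1$ and $0$.

\begin{proposition}\label{p1}
Let $X_1,\dots,X_n$ be independent non-negative random variables. For all $\delta>0$ and $t>0$,
\begin{equation}\label{main}
\PP(X_1+\dots+X_n<t)\ \ge\ \min\big\{1-p_1,\ (1-p_n)^n\big\}.
\end{equation}
If $\delta\ge1$, then $\PP(S<t)\ge(1-p_n)^n$, and for $J<\infty$ equality holds only if the $X_i$ are identically distributed on $\{0,t\}$.
\end{proposition}

The bound is best possible for every $n$, $\delta$, $t$ and finite $J$, on both sides of $t_0$. Indeed, let $k$ of the variables equal $t$ with probability $p\in(0,1)$ and $0$ otherwise, and let the others vanish. Then $p_k=p$ and $\PP(S<t)=(1-p_k)^k$. Also, if the means are at most one and $t=\EE S+\delta$, then $t\ge t_0$ and $p_k\le1/(k+\delta)$. So (\ref{main}) contains the finite form of Feige's inequality, with the bound $\min\{\delta/(1+\delta),(1-1/(n+\delta))^n\}$.

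\begin{proof}
If $\PP(S<t)=1$ there is nothing to prove. If $\PP(S<t)=0$, then $g\ge(1+\delta/n)t$, so $t<t_0$, $J=\infty$ and the bound is zero. We assume from now on that $0<\PP(S<t)<1$, and we follow this probability as the tilt varies.\footnote{For a law on two points, tilting only changes the success probability. Differentiation in that parameter underlies the incomplete beta integral used in \cite{ego}, and it is also the method of \cite{alf,zub}.}

Define the positive quantities
\begin{equation}\label{defs}
\begin{gathered}
Q=-\log\PP_\theta(S<t),\qquad R=\EE_\theta[t-S\mid S<t],\qquad D=\EE_\theta S-\EE_\theta[S\mid S<t],\\
m=\max_i\EE_\theta X_i,\qquad y=D/R,\qquad u=m/R.
\end{gathered}
\end{equation}
The functions $Q,R,D,y$ are smooth for $\theta<\theta_+$, and $Q$ is left-continuous at $0$. Since $\PP(S\le t')>0$ for some $t'<t$, we have $Q\to0$ as $\theta\to-\infty$. Differentiation gives
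\[
Q'=D,\qquad R'=-\Var_\theta(S\mid S<t),\qquad D'=\Var_\theta S-\Var_\theta(S\mid S<t).
\]
From $\EE_\theta S-t=D-R$ we obtain
\begin{equation}\label{gt}
g-t=\Big(1+\frac{\delta u}{y}-\frac1y\Big)D .
\end{equation}

We shall use three facts about $y$ and $u$:
\begin{align}
&y\le nu,\label{f1}\\
&e^{-Q}\ge1-y,\quad\text{and}\quad e^{-Q}\ge(1-u)^{y/u}\ \text{ if }u<1,\label{f2}\\
&y'\ge(1-u)D.\label{f3}
\end{align}
The first holds because $D\le\EE_\theta S\le nm$. The second is Lemma \ref{cap} in the Appendix. The third follows from $R'\le0$ and the inequality $D'\ge D(R-m)$ of Lemma \ref{var}.

Let $b(s)=s/(1-e^{-s})=\frac s2+\frac s2\coth\frac s2$, with $b(0)=1$. It is strictly convex, since $(x\coth x)''=2(x\coth x-1)/\sinh^2x$. Its derivative increases from $0$ to $1$, and it maps $\mathbb R$ onto $(0,\infty)$. For $q>0$ and $1/n\le z\le1$, set
\[
\psi(q,z)=1+\delta z-\frac{z}{1-e^{-zq}}=1+\delta z-\frac{b(zq)}q,
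\qquad\text{so that}\qquad \partial_z\psi=\delta-b'(zq).
\]
Thus $\psi$ is concave in $z$, and $\partial_z\psi$ is decreasing in $q$. As a function of $q$, $\psi$ increases strictly from $-\infty$ to a positive limit.

Let $q_k=-k\log(1-1/(k+\delta))$ be the zero of $\psi(\cdot,1/k)$. Differentiating in $q$, one checks that
\[
\int_{q_k}^q\psi(s,1/k)\,ds=(k+\delta)\,\kl\Big(\frac1{k+\delta},\,1-e^{-q/k}\Big).
\]
Hence $Q_k=-k\log(1-p_k)$ satisfies
\begin{equation}\label{Qk}
\begin{aligned}
&Q_k\ge q_k\ \text{ and }\ J=\int_0^{Q_k}\psi(q,1/k)_+\,dq&&\text{if }t\le t_0,\\
&Q_k\le q_k\ \text{ and }\ J=\int_{Q_k}^\infty\psi(q,1/k)_-\,dq&&\text{if }t>t_0,
\end{aligned}
\end{equation}
where $x_\pm=\max\{\pm x,0\}$. Our goal is to prove that $Q(0)\le\max\{Q_1,Q_n\}$.

\smallskip
\emph{An effective number of summands.} Define a smooth function $\tilde z(\theta)$ by $y=Q/b(\tilde zQ)$, and put $z(\theta)=\max\{\tilde z(\theta),1/n\}$. In the example with $k$ variables on $\{0,t\}$, this is the constant $1/k$. The first inequality in (\ref{f2}) says that $\tilde z\le1$, so $1/n\le z\le1$.

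We claim that $u\ge zy$. For $z=1/n$ this is (\ref{f1}). Otherwise $z=\tilde z$, which means that $1-zy=e^{-zQ}$, or $e^{-Q}=(1-zy)^{y/(zy)}$. Since $(1-v)^{1/v}$ is strictly decreasing on $(0,1)$, the inequality $u<zy$ would contradict (\ref{f2}).

As $1/y\le b(zQ)/Q$, the claim and (\ref{gt}) give
\begin{equation}\label{first}
g-t\ \ge\ \psi(Q,z)\,D .
\end{equation}

This can be improved when $z$ is increasing. At a point where $\tilde z\ge1/n$, logarithmic differentiation of $y=(1-e^{-\tilde zQ})/\tilde z$ gives
\[
\frac{y'}y=\frac{(1-zy)D}{y}-A\tilde z',\qquad
A=\frac1z-\frac Q{e^{zQ}-1}=\int_0^Q\big(1-b'(zq)\big)\,dq .
\]
By (\ref{f3}), $A\tilde z'\le(u/y-z)D$. At the same point, (\ref{gt}) reads $g-t=\psi(Q,z)D+\delta(u/y-z)D$. Let $\dot z$ be the right derivative of $z$. If $\dot z>0$, then $\tilde z\ge1/n$ and $\dot z=\tilde z'$. Together with (\ref{first}), this shows that for all $\theta<\theta_+$,
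\begin{equation}\label{second}
g-t\ \ge\ \psi(Q,z)\,D+\delta\,(\dot z)_+\int_0^Q\big(1-b'(zq)\big)\,dq .
\end{equation}

\smallskip
\emph{Comparison with a constant number of summands.} Let $\phi$ be either $\phi(x)=x$ or $\phi(x)=x_+$. We next prove that, for $\theta_0<\theta_1<\theta_+$,
\begin{equation}\label{control}
\int_{\theta_0}^{\theta_1}\phi(g-t)\,d\theta\ \ge\
\min_{1/n\le\zeta\le1}\ \int_{Q(\theta_0)}^{Q(\theta_1)}\phi\big(\psi(q,\zeta)\big)\,dq .
\end{equation}
If $\delta\ge1$, then $\partial_z\psi>0$, and (\ref{first}) yields
\begin{equation}\label{large}
g-t\ \ge\ \psi(Q,1/n)\,D .
\end{equation}
Since $Q'=D$, in this case (\ref{control}) holds with $\zeta=1/n$.

Suppose that $\delta<1$, and put
\[
W(q,\zeta)=\int_{Q(\theta_0)}^q\phi\big(\psi(s,\zeta)\big)\,ds,\qquad
f(\theta)=\min_{z(\theta)\le\zeta\le1}W\big(Q(\theta),\zeta\big).
\]
The function $f$ is continuous, $f(\theta_0)=0$, and $f(\theta_1)$ is at least the right side of (\ref{control}). So it suffices to show that the upper right derivative of $f$ is at most $\phi(g-t)$ at every $\theta\in[\theta_0,\theta_1)$. Fix such a point. There are three cases.

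Assume first that $f(\theta)<W(Q,z)$, so that the minimum is attained at some $\zeta>z$. The difference $\psi(q,\zeta)-\psi(q,z)$ is decreasing in $q$. If it were non-negative at $q=Q$, we would have $W(Q,\zeta)\ge W(Q,z)$. Therefore $\psi(Q,\zeta)<\psi(Q,z)$. The value $\zeta$ remains admissible near $\theta$, so the upper right derivative is at most $\phi(\psi(Q,\zeta))D$. By (\ref{first}) this is at most $\phi(g-t)$.

Assume next that $\phi(x)=x_+$ and $\psi(Q,z)<0$. Since $\psi$ is continuous and increasing in $q$, the function $f$ vanishes on a right neighbourhood of $\theta$, and its right derivative is $0\le\phi(g-t)$.

In the remaining case, $f(\theta)=W(Q,z)$ and $\phi(\psi(Q,z))=\psi(Q,z)$. For $h>0$, the value $\zeta_h=\max\{z,z(\theta+h)\}$ is admissible at $\theta+h$. Because $\delta<1$, we have $\partial_z\psi\le\delta(1-b'(zq))$, and the last quantity is positive. As $\phi$ is non-decreasing and $1$-Lipschitz,
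\[
f(\theta+h)\le W\big(Q(\theta+h),z\big)+\delta\int_z^{\zeta_h}\!\int_0^{Q(\theta+h)}\big(1-b'(\xi q)\big)\,dq\,d\xi .
\]
Hence the upper right derivative is at most the right side of (\ref{second}), and so at most $g-t\le\phi(g-t)$. This proves (\ref{control}).

\smallskip
\emph{Thresholds $t\le t_0$.} Since $g$ is non-decreasing, $J=\int_{-\infty}^0(g-t)_+\,d\theta$. Use (\ref{control}) with $\phi(x)=x_+$, and let $\theta_0\to-\infty$ and $\theta_1\uparrow0$. The convergence is uniform in $\zeta$, because $\psi_+$ is bounded. By Lemma \ref{end} in the Appendix, the resulting minimum is attained at an endpoint. Thus, for $k=1$ or $k=n$,
\[
J\ \ge\ \int_0^{Q(0)}\psi(q,1/k)_+\,dq .
\]
Comparing with (\ref{Qk}), we get $Q(0)\le Q_k$.

\smallskip
\emph{Thresholds $t>t_0$.} For $\theta<0$ we have $g<t$, so $\psi(Q,z)<0$ by (\ref{first}). By concavity in $z$, either $\psi(Q,1)<0$ or $\psi(Q,1/n)<0$. Letting $\theta\uparrow0$ gives $Q(0)\le\max\{q_1,q_n\}$, which settles the case $J=0$.

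If $J>0$, then $\theta_+>0$, and only positive $\theta$ matter in the definition of $J$. Use (\ref{control}) with $\phi(x)=x$ and $\theta_0=0$. The minimum is at an endpoint, by concavity, and therefore
\[
J\ \le\ \max_{k\in\{1,n\}}\int_{Q(0)}^\infty\psi(q,1/k)_-\,dq .
\]
Now $Q_k<q_k$, and (\ref{Qk}) gives $Q(0)\le Q_k$ for the maximizing $k$. This completes the proof of (\ref{main}). For $\delta\ge1$, inequality (\ref{large}) allows us to take $k=n$ throughout.

\smallskip
\emph{Equality.} Let $\delta\ge1$, $J<\infty$ and $Q(0)=Q_n$. If $J>0$, the integrated form of (\ref{large}) is an equality, so (\ref{large}) is an equality at some $\theta$. If $J=0$, then $t_0\le t$, so the means are finite. Inequality (\ref{large}) uses only (\ref{gt}), (\ref{f1}) and (\ref{f2}), so it is valid at $\theta=0$. There it reads $t_0-t\ge0$, and it is again an equality.

At such a point, $\tilde z=1/n$ and $y=nu$. The second relation means that all the tilted means equal $m$ and that $S=0$ on $\{S<t\}$. Hence $R=t$, and each $X_i$ takes its values in $\{0\}\cup[t,\infty)$. The first relation now gives
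\[
\prod_i\PP_\theta(X_i=0)=e^{-Q}=(1-m/t)^n .
\]
By Markov's inequality, this forces every $X_i$ to lie in $\{0,t\}$, with the same law.
\end{proof}

We now state the converse to Chernoff's bound, under the hypotheses of (\ref{feige}).

\begin{proposition}\label{p2}
Let $X_1,\dots,X_n$ be independent and non-negative, with $\EE X_i\le1$. Suppose that $C(x)=e^{-I}>0$, and let $\lambda\ge1$ solve $\lambda e^{1-\lambda}=C(x)$. Then
\begin{equation}\label{reverse}
\PP(S<x+1)\ \ge\ e^{-\lambda}=\frac{C(x)}{e\lambda}\ \ge\ \frac{C(x)}{e\,(1+\sqrt{2I}+I)} .
\end{equation}
\end{proposition}

\begin{proof}
Since $C(x)>0$, we have $x\ge0$. Apply Proposition \ref{p1} with $\delta=1$ and $t=x+1$. If $t>t_0$, the probability is at least $(n/(n+1))^n\ge e^{-1}\ge e^{-\lambda}$.

If $t\le t_0$, only $\theta\le0$ matters in the definition of $J$. There $g(\theta)\le\EE_\theta S+1$, so $J\le I$. With $\ell=(n+1)p_n\ge1$, the definition of $p_n$ can be written in the two forms
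\begin{equation}\label{ell}
e^{-J}=\ell\Big(1+\frac{1-\ell}n\Big)^n,\qquad
(1-p_n)^n=\Big(\frac n{n+1}\Big)^n\frac{e^{-J}}\ell .
\end{equation}
The first gives $\lambda e^{1-\lambda}\le e^{-J}\le\ell e^{1-\ell}$, so $\ell\le\lambda$. The second then gives $(1-p_n)^n\ge C(x)/(e\lambda)$. Finally, $\lambda-1-\log\lambda=I$ and $\log(1+\sqrt{2I}+I)\le\sqrt{2I}$, so $\lambda\le1+\sqrt{2I}+I$.
\end{proof}

For $x=\EE S$ we have $\lambda=1$ and recover the constant $1/e$. The value $e^{-\lambda}$ is approached for every $\lambda\ge1$. To see this, let each $X_i$ equal $n/\lambda$ with probability $\lambda/n$ and $0$ otherwise, and take $x=n/\lambda-1$. As $n\to\infty$, $C(x)\to\lambda e^{1-\lambda}$ and $\PP(S<x+1)\to e^{-\lambda}$.

The slack in (\ref{reverse}) cannot be reduced to any $\delta<1$. For a single Bernoulli variable with mean $1-\varepsilon$, where $\varepsilon\le\delta$, and for $x=1-\delta$, we have $\PP(S<x+\delta)=\varepsilon$ while $C(x)\ge\varepsilon^\delta$.

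For identically distributed summands, $J$ is a multiple of the ordinary Cram\'er rate. The next result says that the extremal law found in \cite{ego} remains extremal among all non-negative laws, at every value of that rate.

\begin{proposition}\label{p3}
Let $X_1,\dots,X_n$ be independent copies of a random variable $X\ge0$, and let $I(a)=\sup_\theta(\theta a-\log\EE e^{\theta X})$. Let $a>0$ and $t\ge(n+1)a$. Define $p$ by $\kl(a/t,p)=I(a)$, with $p\ge a/t$ if $a\le\EE X$ and $p\le a/t$ otherwise. Then
\[
\PP(S<t)\ \ge\ (1-p)^n ,
\]
and for $I(a)<\infty$ equality holds exactly when $X$ is supported on $\{0,t\}$. Moreover, with $C_k(t)=\inf_{s\ge0}e^{st}(\EE e^{-sX})^k$, we have for all $t>0$
\[
\frac{C_{n+1}(t)}{e\,(n+1)}\ \le\ \PP(S<t)\ \le\ C_n(t).
\]
\end{proposition}

\begin{proof}
Take $\delta=t/a-n\ge1$ in Proposition \ref{p1}. Then $g(\theta)=(n+\delta)\EE_\theta X$, so $J=(n+\delta)I(a)$ and $p_n=p$.

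In the last display, the upper bound is Chernoff's. For the lower bound take $\delta=1$. If $t>t_0$, the probability is at least $1/e$. If $t\le t_0$, then $e^{-J}=C_{n+1}(t)$, and we use (\ref{ell}) with $\ell\le n+1$.
\end{proof}

For infinitely divisible laws no slack is needed. This gives the best lower estimate in terms of the rate for the subordinators studied in \cite{jai}.

\begin{proposition}\label{p4}
Let $S\ge0$ be infinitely divisible and non-constant. Let $x>\operatorname{ess\,inf}S$ and $I(x)=\sup_\theta(\theta x-\log\EE e^{\theta S})$. Define $\lambda$ by $\lambda-1-\log\lambda=I(x)$, with $\lambda\ge1$ if $x\le\EE S$ and $\lambda\le1$ otherwise. Then
\[
\PP(S<x)\ \ge\ e^{-\lambda},
\]
with equality when $S/x$ is Poisson.
\end{proposition}

\begin{proof}
For each $n$, $S$ has the law of a sum of $n$ independent copies of a non-negative variable whose rate at $a$ is $I(na)/n$. Apply Proposition \ref{p1} with $\delta=1$ and $t=x$, so that
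\[
J=\frac{n+1}n\,I\Big(\frac{nx}{n+1}\Big).
\]
Since $S$ is unbounded, $I$ is finite and convex near $x$, and so $J\to I(x)$. For large $n$, the condition $t\le t_0$ holds exactly when $x\le\EE S$. The right side of the first identity in (\ref{ell}) is monotone on each side of $\ell=1$ and converges to $\ell e^{1-\ell}$. Hence $(n+1)p_n\to\lambda$ and $(1-p_n)^n\to e^{-\lambda}$.

If $S/x$ is Poisson with mean $\lambda$, then $I(x)=\lambda-1-\log\lambda$ and $\PP(S<x)=e^{-\lambda}$.
\end{proof}

Above the mean, Proposition \ref{p4} reads
\[
\PP(S\ge x)\ \le\ \frac{e^\lambda-1}{e\lambda}\,e^{-I(x)} .
\]
For these laws, it improves Chernoff's bound on the upper tail by a factor that is at most $1-1/e$ and tends to $1/e$ as $I(x)\to\infty$.

\section*{Acknowledgements}

Lemma \ref{cap} rests on the deletion argument of Ling \cite{lin}, in the cap-move form of Han and Nie \cite{han}. See also \cite{mil}, and \cite{cou} for its use below the mean with weighted Bernoulli variables. We claim no novelty for that argument, and give it in full because we need it at arbitrary thresholds. The reduction to $k\in\{1,n\}$ at rate zero goes back to Paulin \cite{pau}.

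\section*{Appendix}

In the first two lemmas, the $X_i$ are independent and non-negative with finite means, $0<\PP(S<t)<1$, and $Q,R,D,m,y,u$ are defined by (\ref{defs}) with $\theta=0$. In the proof above they are applied to the tilted laws.

\begin{lemma}\label{cap}
We have $\PP(S<t)\ge1-y$. If $u<1$, we also have $\PP(S<t)\ge(1-u)^{y/u}$.
\end{lemma}

\begin{proof}
Replace $X_i$ by $2^{-j}\lceil2^j\min\{X_i,j\}\rceil$ and let $j\to\infty$. The indicator of $\{S<t\}$ converges pointwise, and all the quantities in the statement converge. So we may assume that each $X_i$ takes finitely many values.

Consider sums $T=Y_1+\dots+Y_n$, where each $Y_i$ is $X_i$ truncated from above at one of its values. Then $\PP(T<t)>0$. Put $G(T)=\EE(t-T)_+$, and call $T$ good if $G(T)\ge R\,\PP(T<t)$. The sum $S$ is good, with equality.

Let $T$ be good and non-constant. Put $\rho=G(T)/\PP(T<t)\ge R$ and $h(s)=(t-s-\rho)\mathbf 1_{\{s<t\}}$. Then $\EE h(T)=0$, and
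\[
\sum_i\Cov\big(Y_i,h(T)\big)=-\PP(T<t)\Var(T\mid T<t)\le0 .
\]
Thus some non-constant $Y=Y_i$ has $\Cov(Y,H(Y))\le0$, where $H(v)=\EE h(T-Y+v)$. Splitting off the smallest value of $Y$ repeatedly, the law of total covariance gives
\[
\Cov\big(Y,H(Y)\big)=\sum_c\frac{\PP(Y=c)\,\PP(Y>c)}{\PP(Y\ge c)}
\big(\EE[Y\mid Y>c]-c\big)\big(\EE[H(Y)\mid Y>c]-H(c)\big),
\]
where $c$ runs over the values of $Y$ other than the largest. Hence $\EE[H(Y)\mid Y>c]\le H(c)$ for one such $c$. Replacing $Y$ by $\min\{Y,c\}$ produces a sum $T'$ with $\EE h(T')\ge0$, so $T'$ is good.

Let $\nu=\EE T-\EE T'=\EE(Y-c)_+\in(0,m]$. By independence, and because $T'\le T-Y+c$,
\[
G(T')-G(T)\ \le\ \nu\,\PP(T-Y+c<t)\ \le\ \nu\,\PP(T'<t)\ \le\ \frac\nu R\,G(T').
\]

Repeating this step, we obtain good sums $S=T_0,T_1,\dots,T_N$, the last of them constant, with
\[
G(T_{l-1})\ge(1-\nu_l/R)\,G(T_l),\qquad \nu_l=\EE T_{l-1}-\EE T_l .
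\]
The numbers $d_l=t-\EE T_l$ increase from $d_0=R-D<R$ to $d_N=G(T_N)\ge R$. Let $r$ be the last index with $d_r<R$. Put $v_l=\nu_l/R$ for $1\le l\le r$, and $v_{r+1}=1-d_r/R\le\nu_{r+1}/R$. These numbers lie in $(0,u]$ and add up to $y$.

If $y<1$ or $u<1$, all of them are less than one. Since $G(T_r)\ge d_r$, we then get
\[
\PP(S<t)=\frac{G(T_0)}R\ \ge\ \prod_{l=1}^{r+1}(1-v_l).
\]
The product is at least $1-y$, and for $y\ge1$ the first claim is trivial. The second claim follows from $1-v\ge(1-u)^{v/u}$, which holds for $0\le v\le u<1$.
\end{proof}

\begin{lemma}\label{var}
If the $X_i$ have finite variances, then
\[
\Var S-\Var(S\mid S<t)\ \ge\ D\,(R-m).
\]
\end{lemma}

\begin{proof}
Write $\mu_i=\EE X_i$ and $c_i=\EE[X_i\mid S<t]$. For any real $w$, the variable $X_i(w-X_i)$ is non-negative on $\{X_i<w\}$ and non-positive off this event. Its covariance with the indicator of the event is therefore non-negative, that is,
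\[
\EE\big[X_i(w-X_i)\mathbf 1_{\{X_i<w\}}\big]\ \ge\ \big(\mu_iw-\mu_i^2-\Var X_i\big)\,\PP(X_i<w).
\]
Use this with $w=t-(S-X_i)$, conditionally on the other variables. Taking expectations and dividing by $\PP(S<t)$, we get
\[
\EE[X_i(t-S)\mid S<t]\ \ge\ \mu_i(R+c_i)-\mu_i^2-\Var X_i .
\]
The left sides add up to $R\sum_ic_i-\Var(S\mid S<t)$. Hence
\[
\Var S-\Var(S\mid S<t)\ \ge\ \sum_i(\mu_i-c_i)(R-\mu_i).
\]
Finally, $c_i\le\mu_i$ because the indicator of $\{S<t\}$ is non-increasing in $X_i$, and $\sum_i(\mu_i-c_i)=D$.
\end{proof}

\begin{lemma}\label{end}
For every $Q>0$, the function $\Psi(z)=\int_0^Q\psi(q,z)_+\,dq$ attains its minimum over $[1/n,1]$ at an endpoint.
\end{lemma}

\begin{proof}
If $\psi(Q,z)\le0$ at an endpoint, then $\Psi$ vanishes there. Otherwise, by concavity, $\psi(Q,z)>0$ on the whole interval. The zero $q(z)<Q$ of $\psi(\cdot,z)$ is then a smooth function of $z$, and $\Psi(z)=\int_{q(z)}^Q\psi(q,z)\,dq$.

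Put $s_0=zq(z)$, $s_1=zQ$ and $d=\delta-b'(s_0)$. Using $\partial_q\psi=z^2/(4\sinh^2(zq/2))$, we find
\[
z\,\Psi'(z)=\int_{s_0}^{s_1}\big(\delta-b'(s)\big)\,ds,\qquad
z^2\,\Psi''(z)=4d^2\sinh^2\frac{s_0}2-\int_{s_0}^{s_1}s\,b''(s)\,ds .
\]
Suppose that $\Psi'(z)=0$. Then $b'(s_0)<\delta<b'(s_1)<1$. So $0<d<1-b'(s_0)$, and the last integral is at least $s_0(b'(s_1)-b'(s_0))>s_0d$. Since
\[
4\sinh^2\frac s2\,\big(1-b'(s)\big)=s-1+e^{-s}<s\qquad\text{for }s>0,
\]
we conclude that $\Psi''(z)<0$. Thus $\Psi$ has no interior local minimum.
\end{proof}

\begin{thebibliography}{99}

\bibitem{alf} D. Alfers and H. Dinges, A normal approximation for Beta and Gamma tail probabilities, \emph{Z. Wahrsch. Verw. Gebiete} 65 (1984), 399--420.

\bibitem{bah} R. R. Bahadur and R. Ranga Rao, On deviations of the sample mean, \emph{Ann. Math. Statist.} 31 (1960), 1015--1027.

\bibitem{chi} C. Chi, S. Sun and Y. Wang, A proof of the Erd\H{o}s matching conjecture for large matchings via sharp tail probability for sums of i.i.d. nonnegative random variables, arXiv:2610.16203 (2026).

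\bibitem{cou} \emph{Counting nonnegative $k$-sums: The Manickam--Mikl\'os--Singhi conjecture and beyond}, preprint, arXiv:2612.12625 (2026).

\bibitem{ego} M. Egozcue and L. Fuentes Garc\'{\i}a, A short proof of Feige's conjecture for identically distributed random variables, arXiv:2509.19949 (2025).

\bibitem{fan} X. Fan, I. Grama and Q. Liu, Sharp large deviation probabilities for sums of independent bounded random variables, arXiv:1206.2501 (2012).

\bibitem{fei} U. Feige, On sums of independent random variables with unbounded variance and estimating the average degree in a graph, \emph{SIAM J. Comput.} 35 (2006), 964--984.

\bibitem{fu} W. Fu, Y. Han, G. Wang, J. Yan, P. Zhang and Z. Zhou, Sharp small-deviation inequalities for sums of independent nonnegative random variables, arXiv:2607.23980 (2026).

\bibitem{gar} B. Garnett, Small deviations of sums of independent random variables, \emph{J. Combin. Theory Ser. A} 169 (2020), 105119.

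\bibitem{guo} J. Guo, S. He, Z. Ling and Y. Liu, Bounding probability of small deviation on sum of independent random variables: Combination of moment approach and Berry--Esseen theorem, arXiv:2003.03197 (2020).

\bibitem{han} Y. Han and Z. Nie, A sharp refinement of Samuels' inequality via cap moves, arXiv:2608.22816 (2026).

\bibitem{he} S. He, J. Zhang and S. Zhang, Bounding probability of small deviation: A fourth moment approach, \emph{Math. Oper. Res.} 35 (2010), 208--232.

\bibitem{jai} N. C. Jain and W. E. Pruitt, Lower tail probability estimates for subordinators and nondecreasing random walks, \emph{Ann. Probab.} 15 (1987), 75--101.

\bibitem{lin} Z. Ling, On Samuels' conjecture, arXiv:2608.18392 (2026).

\bibitem{mil} A. Milojevi\'c and B. Sudakov, Perfect matchings in hypergraphs and Feige's inequality, arXiv:2610.10380 (2026).

\bibitem{nie} Z. Nie and J. Wei, On Feige's conjecture, arXiv:2607.24528 (2026).

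\bibitem{pau} R. Paulin, On some conjectures of Samuels and Feige, arXiv:1703.05152 (2017).

\bibitem{sam} S. M. Samuels, On a Chebyshev-type inequality for sums of independent random variables, \emph{Ann. Math. Statist.} 37 (1966), 248--259.

\bibitem{the} T. Theodosopoulos, A reversion of the Chernoff bound, arXiv:math/0501360 (2005).

\bibitem{vla} N. Vlassis and P. S. Thomas, An exact distribution-free test for means of nonnegative random variables, arXiv:2607.08415 (2026).

\bibitem{zha} A. R. Zhang and Y. Zhou, On the non-asymptotic and sharp lower tail bounds of random variables, arXiv:1810.09006 (2018).

\bibitem{zub} A. M. Zubkov and A. A. Serov, A full proof of universal inequalities for the distribution function of the binomial law, arXiv:1207.3838 (2012).

\end{thebibliography}

\end{document}
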